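\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\os}{\overline{\sigma}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On a simple proof of the triality theorem for unconstrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} The triality theorem compares the extrema of $f=q_0+V\circ q$, where $q_0$, $q$ are quadratic and $V$ is convex, with those of its canonical dual $D$. Z\u{a}linescu proved a precise form of it by computing the Hessians of $f$ and $D$ and comparing their spectra. We use instead the fact that $f$ and $D$ are the two partial maxima of one function. The resulting proof of the ``double-max'' and ``double-min'' dualities needs neither second derivatives of $V$ nor nondegeneracy. It therefore applies to every $V$ of Legendre type, which answers a problem of Z\u{a}linescu. His second order criteria follow in a few lines. One clause in them fails in a degenerate case, which we determine exactly.

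\section{Introduction}

In the abstract of \cite{GaoWu}, Gao and Wu summarize the triality theorem as follows:

``Results show that if the primal problem and its canonical dual have the same dimension, the triality theory holds strongly in the tri-duality form as it was originally proposed. Otherwise, both the canonical min-max duality and the double-max duality still hold strongly, ...''

\bigskip

Earlier versions, which had no condition on the dimensions, were refuted by counterexamples (see e.g.\ \cite{VoiZal}). Z\u{a}linescu \cite{Zal} gave a rigorous account of the subject. Its main result, \cite[Prop.~9, Cor.~10]{Zal}, relates the local extrema of the primal and dual functions when $V$ has a positive definite Hessian. In particular, it gives the ``double-max'' and ``double-min'' dualities at nondegenerate critical points. Whether these hold for all $V$ of Legendre type is left open there.

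The proofs in \cite{GaoWu,GaoWuQ,Zal} pass between the two problems by comparing Hessians. Our aim is to show that it is simpler to compare the functions themselves, through two inequalities
\[
f(x)\le D(s(x)),\qquad D(\sigma)\le f(x(\sigma)),
\]
which come directly from the definitions. Local maximizers correspond because the maps $s(\cdot)$ and $x(\cdot)$ are continuous. In equal dimensions local minimizers correspond because these maps are open at such points. This proves both dualities and settles the open problem (Proposition \ref{p-main}). We then obtain \cite[Prop.~9, Cor.~10]{Zal} as Proposition \ref{p-H} and Corollary \ref{c-H}, with one correction which Example \ref{ex} shows to be necessary. No result from \cite{Zal} is used in the proofs.

\section{Preliminaries}

We keep the notation of \cite{Zal}. Let $m,n\ge1$, and for $i\in\overline{0,m}$ let $q_i(x):=\frac12\langle x,A_ix\rangle-\langle b_i,x\rangle+c_i$ on $\R^n$, with $A_i$ symmetric; put $q:=(q_1,\dots,q_m)^T$. Let $V$ belong to the class $\Gamma$ of proper lower semicontinuous convex functions on $\R^m$, and let $V^*$ be its Fenchel conjugate. The primal function and the ``total complementary function'' are
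\[
f(x):=q_0(x)+V(q(x)),\qquad
\Xi(x,\sigma):=q_0(x)+\langle q(x),\sigma\rangle-V^*(\sigma).
\]
The Fenchel--Young inequality reads
\begin{equation}\label{r-fy}
\Xi(x,\sigma)\le f(x),\quad\text{with equality if and only if }\sigma\in\partial V(q(x)).
\end{equation}

For $\sigma\in\dom V^*$ the function $\Xi(\cdot,\sigma)$ is quadratic, with gradient $A(\sigma)x-b(\sigma)$, where $A(\sigma):=A_0+\sum_{i=1}^m\sigma_iA_i$ and $b(\sigma):=b_0+\sum_{i=1}^m\sigma_ib_i$. If it has critical points, it takes the same value at all of them, and this value is the dual function $D(\sigma)$. Set
\[
S_{\rm col}^+:=\{\sigma\in\dom V^*\mid A(\sigma)\succeq0,\ b(\sigma)\in\operatorname{Im}A(\sigma)\},\qquad
S^-:=\{\sigma\in\dom V^*\mid A(\sigma)\prec0\}.
\]
Then $D(\sigma)=\min_x\Xi(x,\sigma)$ for $\sigma\in S_{\rm col}^+$, while
\begin{equation}\label{r-D}
D(\sigma)=\max_{x\in\R^n}\Xi(x,\sigma),\quad\text{attained only at }x(\sigma):=A(\sigma)^{-1}b(\sigma)\qquad(\sigma\in S^-).
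\end{equation}

Let $\Gamma_{sc}\subset\Gamma$ be the class of functions of Legendre type (essentially smooth and essentially strictly convex). We need one classical fact \cite[Th.~26.5]{Roc}: for $V\in\Gamma_{sc}$, the gradient $\nabla V$ is a homeomorphism of $\inte(\dom V)$ onto $\inte(\dom V^*)$, with inverse $\nabla V^*$. For such $V$, on the open set $X_0:=q^{-1}(\inte(\dom V))$, (\ref{r-fy}) gives
\begin{equation}\label{r-f}
f(x)=\max_{\sigma\in\R^m}\Xi(x,\sigma),\quad\text{attained only at }s(x):=\nabla V(q(x))\qquad(x\in X_0).
\end{equation}

Let $V\in\Gamma_{sc}$ and $\os\in S^-\cap\inte(\dom V^*)$. The pair $(\ox,\os)$ is a critical point of $\Xi$ when $A(\os)\ox=b(\os)$ and $q(\ox)=\nabla V^*(\os)$, that is, when
\begin{equation}\label{r-crit}
\ox=x(\os)\in X_0,\qquad \os=s(\ox).
\end{equation}
The chain rule applied to $D(\sigma)=\Xi(x(\sigma),\sigma)$ gives $\nabla D(\os)=q(x(\os))-\nabla V^*(\os)$. Hence $\os$ is a critical point of $D$ if and only if $(x(\os),\os)$ is a critical point of $\Xi$.

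\section{The case $\os\in S_{\rm col}^+$}

The ``min-max duality'' goes back to Gao and Strang \cite{GaoStr}; the version below is \cite[Prop.~2]{Zal}. We recall it, with the usual argument, so that all three dualities are covered.

\begin{proposition}\label{p-plus}
Let $V\in\Gamma$, $A(\os)\ox=b(\os)$ and $\os\in\partial V(q(\ox))$. Then $f(\ox)=\Xi(\ox,\os)=D(\os)$. If $A(\os)\succeq0$, then $\ox$ minimizes $f$ on $\R^n$ and $\os$ maximizes $D$ on $S_{\rm col}^+$. If $A(\os)\succ0$, then $f$ has no other global minimizer.
\end{proposition}

Proof. The equalities come from (\ref{r-fy}) and the definition of $D$. The second assertion follows because $D(\sigma)\le\Xi(x,\sigma)\le f(x)$ for all $x\in\R^n$ and $\sigma\in S_{\rm col}^+$. If $A(\os)\succ0$, the first of these inequalities is strict for $\sigma=\os$ and $x\ne\ox$. \hfill$\square$

\section{An auxiliary result}

A map $T$ is called open at a point $a$ if it carries every neighborhood of $a$ onto a neighborhood of $T(a)$.

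\begin{proposition}\label{p-aux}
Let $X$, $Y$ be metric spaces, let $\Phi:X\times Y\to\R\cup\{-\infty\}$ be finite at $(a,b)$, and set $\varphi(x):=\sup_y\Phi(x,y)$, $\psi(y):=\sup_x\Phi(x,y)$. Assume that $a$ is the only maximizer of $\Phi(\cdot,b)$. Assume also that, for $x$ near $a$, $\Phi(x,\cdot)$ has a maximizer $T(x)$, where $T$ is continuous and $T(a)=b$.

\emph{(a)} If $b$ is a (strict) local maximizer of $\psi$, then $a$ is a (strict) local maximizer of $\varphi$.

\emph{(b)} If $a$ is a (strict) local minimizer of $\varphi$ and $T$ is open at $a$, then $b$ is a (strict) local minimizer of $\psi$.
\end{proposition}

Proof. We have $\varphi(a)=\Phi(a,b)=\psi(b)$ and, for $x$ near $a$,
\begin{equation}\label{r-key}
\varphi(x)=\Phi(x,T(x))\le\psi(T(x)).
\end{equation}

(a) By continuity of $T$, $\varphi(x)\le\psi(T(x))\le\psi(b)=\varphi(a)$ for $x$ near $a$. In the strict case, $\varphi(x)=\varphi(a)$ forces $T(x)=b$; then $\Phi(x,b)=\Phi(a,b)$, and so $x=a$.

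(b) On some neighborhood $U$ of $a$ we have $\psi(T(x))\ge\varphi(x)\ge\varphi(a)=\psi(b)$, and $T(U)$ is a neighborhood of $b$. For the strict case note that $T(x)\ne b$ implies $x\ne a$. \hfill$\square$

\section{The case $\os\in S^-$}\label{sec-minus}

In this section $V\in\Gamma_{sc}$ and $(\ox,\os)\in X_0\times S^-$ is a critical point of $\Xi$, so that (\ref{r-crit}) holds. The sets $X_0$ and $S^-$ are neighborhoods of $\ox$ and $\os$, and so the local extrema below are unconstrained. Put $\oy:=q(\ox)$ and $\mu:=f(\ox)=\Xi(\ox,\os)=D(\os)$.

Let $B$ be the $n\times m$ matrix with columns $A_i\ox-b_i$ $(i\in\overline{1,m})$. Then $A(\os+v)\ox-b(\os+v)=Bv$, and for small $u\in\R^n$ and $v\in\R^m$ we have
\begin{equation}\label{r-B}
q(\ox+u)=\oy+B^Tu+O(\|u\|^2),\qquad x(\os+v)=\ox-A(\os+v)^{-1}Bv.
\end{equation}
The quadratic function $q_0+\langle q,\os\rangle$ has a critical point at $\ox$, whence
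\begin{equation}\label{r-fR}
f(\ox+u)=\mu+\tfrac12\langle u,A(\os)u\rangle+R\big(q(\ox+u)-\oy\big),
\end{equation}
where $R(w):=V(\oy+w)-V(\oy)-\langle w,\os\rangle$. Since $\os=\nabla V(\oy)$, we have $R(w)=o(\|w\|)$.

\begin{proposition}\label{p-main}
\emph{(a)} $\ox$ is a (strict) local maximizer of $f$ if and only if $\os$ is a (strict) local maximizer of $D$.

\emph{(b)} If $\ox$ is a local minimizer of $f$, then $\rank B=n\le m$. If $\os$ is a local minimizer of $D$, then $\rank B=m\le n$.

\emph{(c)} For $m=n$, $\ox$ is a (strict) local minimizer of $f$ if and only if $\os$ is a (strict) local minimizer of $D$.
\end{proposition}

Proof. By (\ref{r-D})--(\ref{r-crit}), Proposition \ref{p-aux} applies to $\Xi$ with $T:=s(\cdot)$ and, after interchanging the variables, with $T:=x(\cdot)$. This proves (a).

(b) Let $B^Tu=0$ with $u\ne0$. By (\ref{r-B}) and (\ref{r-fR}),
\[
f(\ox+tu)=\mu+\tfrac12t^2\langle u,A(\os)u\rangle+o(t^2)<\mu
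\]
for small $t\ne0$, so $\ox$ is not a local minimizer. Let now $Bv=0$ with $v\ne0$. For small $t\ne0$ we have $x(\os+tv)=\ox$ by (\ref{r-B}), and then (\ref{r-f}) gives
\[
D(\os+tv)=\Xi(\ox,\os+tv)<\mu,
\]
so $\os$ is not a local minimizer.

(c) If either point is a local minimizer, $B$ is invertible by (b). By (\ref{r-B}), the smooth maps $q$ and $x(\cdot)$ have the invertible Jacobians $B^T$ at $\ox$ and $-A(\os)^{-1}B$ at $\os$. They are therefore open at these points, by the inverse function theorem. Because $\nabla V$ is a homeomorphism between open sets, $s=\nabla V\circ q$ is open at $\ox$, too. Apply Proposition \ref{p-aux}~(b). \hfill$\square$

\bigskip

Both dualities are now proved, and it remains to read off the second order criteria. From here on $V\in\Gamma_{sc}^2$, meaning that $V\in\Gamma_{sc}$ is twice differentiable on $\inte(\dom V)$ with positive definite Hessian. As in \cite{Zal}, take square matrices $E$, $F$ with $E^TE=-A(\os)$ and $F^TF=\nabla^2V(\oy)$, and set
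\[
H:=(E^{-1})^TBF^T.
\]
Put $R_*(v):=V^*(\os+v)-V^*(\os)-\langle\oy,v\rangle$. For small $v$, the quadratic function $\Xi(\cdot,\os+v)$ has value $\mu-R_*(v)$ and gradient $Bv$ at $\ox$, so its maximum is
\begin{equation}\label{r-DR}
D(\os+v)=\mu-R_*(v)-\tfrac12\langle Bv,A(\os+v)^{-1}Bv\rangle.
\end{equation}
Being the continuous inverse of $\nabla V$, the map $\nabla V^*$ has derivative $(F^TF)^{-1}$ at $\os$. Taylor's formula gives $R(w)=\frac12\|Fw\|^2+o(\|w\|^2)$ and $R_*(F^Tv)=\frac12\|v\|^2+o(\|v\|^2)$. Thus (\ref{r-fR}) and (\ref{r-DR}) become
\begin{align}
f(\ox+E^{-1}u)&=\mu+\tfrac12\big(\|H^Tu\|^2-\|u\|^2\big)+o(\|u\|^2),\label{r-f2}\\
D(\os+F^Tv)&=\mu+\tfrac12\big(\|Hv\|^2-\|v\|^2\big)+o(\|v\|^2).\label{r-D2}
\end{align}
In the next two statements, each inequality involving $u$ or $v$ is meant for all unit vectors $u\in\R^n$ or $v\in\R^m$.

\begin{proposition}\label{p-H}
\emph{(i)} If $\ox$ is a local maximizer of $f$, or $\os$ is one of $D$, then $\|Hv\|\le1$.\footnote{In \cite{Zal} this is also written as $\alpha=\beta\le1$, with $\alpha:=\max\|H^Tu\|^2$ and $\beta:=\max\|Hv\|^2$. Both numbers equal $\max\langle u,Hv\rangle^2$, all maxima being over unit vectors.} If $\|Hv\|<1$, in particular if $B=0$, then both points are strict local maximizers.

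\emph{(ii)} If $\ox$ is a local minimizer of $f$, then $\|H^Tu\|\ge1$, $H$ is surjective, $m\ge n$, and $H^TH$ has no eigenvalue in $(0,1)$. If $\|H^Tu\|>1$, then $\ox$ is a strict local minimizer of $f$ and, when $m>n$, $\os$ is not a local extremum of $D$.

\emph{(iii)} If $\os$ is a local minimizer of $D$, then $\|Hv\|\ge1$, $H$ is injective, $m\le n$, and $HH^T$ has no eigenvalue in $(0,1)$; when moreover $m<n$, $\ox$ is a local extremum of $f$ if and only if $D$ is constant near $\os$. If $\|Hv\|>1$, then $\os$ is a strict local minimizer of $D$.

\emph{(iv)} If $m=n$ and $\|Hv\|>1$, then both points are strict local minimizers.
\end{proposition}

Proof. The quadratic term in (\ref{r-f2}) or (\ref{r-D2}) is nonnegative at a local minimizer, and if it is positive definite we have a strict local minimizer; similarly for maximizers. So (i) and (iv) follow from (\ref{r-D2}) and Proposition \ref{p-main}~(a), (c). The same remark gives the necessary and the sufficient inequalities in (ii) and (iii), and the necessary ones make $H^T$, respectively $H$, injective.

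Concerning the eigenvalues in (ii), if $H^THv=\lambda v$ with $\|v\|=1$, then $\lambda^2=\|H^THv\|^2\ge\|Hv\|^2=\lambda$, and so $\lambda\notin(0,1)$. For (iii) interchange $H$ and $H^T$.

Finally we use Proposition \ref{p-main}~(a), (b). If $m>n$ and $\ox$ is a strict local minimizer, then $\os$ is not a local minimizer by (b), and not a local maximizer by (a). If $m<n$ and $\os$ is a local minimizer, then $\ox$ is not a local minimizer by (b). By (a) it is a local maximizer exactly when $\os$ is one, too, that is, when $D$ is constant near $\os$. \hfill$\square$

\begin{corollary}\label{c-H}
Assume that $\det\nabla^2f(\ox)\ne0$. Then
\[
\ox\text{ is a local maximizer of }f\iff\|Hv\|<1\iff\os\text{ is a local maximizer of }D,
\]
and, for $m=n$,
\[
\ox\text{ is a local minimizer of }f\iff\|Hv\|>1\iff\os\text{ is a local minimizer of }D.
\]
\end{corollary}

Proof. By (\ref{r-f2}), $HH^T-I=(E^{-1})^T\nabla^2f(\ox)E^{-1}$ is nonsingular. So is $H^TH-I$: indeed, $H^THv=v$ gives $(HH^T-I)Hv=0$, whence $Hv=0$ and $v=0$. The quadratic term in (\ref{r-D2}) is therefore definite as soon as it is semidefinite. This proves the equivalences on the right, and Proposition \ref{p-main}~(a), (c) gives the rest. \hfill$\square$

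\bigskip

In \cite[Prop.~9~(iii)]{Zal} it is stated that $\ox$ is never a local extremum of $f$ when $m<n$ and $\os$ is a local minimizer of $D$. However, the exceptional case in Proposition \ref{p-H}~(iii) does occur.

\begin{example}\label{ex}
Take $n:=2$, $m:=1$, $q_0(x):=x_1$, $q_1(x):=\frac12\|x\|^2$, and $V(y):=-\sqrt{2y}$ for $y\ge0$, $V(y):=\infty$ for $y<0$. Then $V\in\Gamma_{sc}^2$, $A(\sigma)=\sigma I$, and $V^*(\sigma)=-1/(2\sigma)$ on $\dom V^*=S^-=(-\infty,0)$. Hence $D=0$ on $S^-$, while $f(x)=x_1-\|x\|\le0$. The points $\ox:=(1,0)^T$ and $\os:=-1$ satisfy (\ref{r-crit}). Here $\os$ is a local minimizer of $D$ and $m<n$, yet $\ox$ is a global maximizer of $f$.
\end{example}

The exception cannot arise when $\os$ is a strict local minimizer, which is the case to which that clause is applied in \cite{Zal}.

\section{Relations with previous results}

We begin with \cite{Zal}, the closest work. The setting, the matrix $H$ and the criteria in Proposition \ref{p-H} and Corollary \ref{c-H} are taken from there. Our statements differ only by the correction above and by the omission of a redundant basis hypothesis in (iv). The proof in \cite{Zal}, which follows the method of \cite{VoiZal}, differentiates $f$ and $D$ twice. It then links the two Hessians by \cite[Prop.~8]{Zal}, a result on the kernels, images and extreme eigenvalues of $HH^T$ and $H^TH$. Here the link is inequality (\ref{r-key}), and the second differentiation of $D$ is replaced by completing the square in (\ref{r-DR}). The two dualities themselves need none of $E$, $F$, $H$. The only additional tool is the inverse function theorem, used in Proposition \ref{p-main}~(c).

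\medskip

The open problem in \cite[Sect.~6]{Zal} asks whether ``double-max duality'' and, for $m=n$, ``double-min duality'' hold when $V\in\Gamma_{sc}$, $\os\in S^-\cap\inte(\dom V^*)$ is a critical point of $D$, and $\ox:=x(\os)$. By the remark after (\ref{r-crit}), this is the setting of Proposition \ref{p-main}, so the answer is affirmative. We do not know of an earlier answer. Some condition beyond $V\in\Gamma$ is needed, as \cite[Ex.~7]{Zal} shows.

\medskip

Gao and Wu also work with the two Hessians, and they assume $\det\nabla^2f(\ox)\ne0$. For maximizers they use the Sherman--Morrison--Woodbury identity in \cite{GaoWu}, and a singular value decomposition together with a matrix lemma in \cite{GaoWuQ}. For minimizers with $m=n$ they deduce the invertibility of $B$ from a matrix inequality, which they then invert. Proposition \ref{p-main}~(b) is the counterpart of that invertibility step for $V$ only once differentiable.

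\medskip

Chen and Gao \cite[Th.~4]{CheGao} state both dualities for a particular $V$ without assuming nondegeneracy. As observed in \cite[Sect.~6]{Zal}, their argument takes for granted that the Hessian stays semidefinite near an extremum and that $x(\cdot)$ is open. Our proof never uses the first property. It uses the second only for minimizers with $m=n$, where it is proved.

\medskip

Inequality (\ref{r-key}) is not new: it is the basic step of alternating maximization. When $q$ is affine and $A_0\prec0$, the functions $-f$ and $-D$ form a dual pair in the sense of Toland \cite{Tol}. The transfer of local minimizers within such pairs, which corresponds to Proposition \ref{p-aux}~(a), is familiar in d.c.\ programming; see Pham Dinh and Le Thi \cite{PhaLe}, and also Auchmuty \cite{Auc} for the Lagrangian viewpoint. Gao \cite{Gao} motivated ``double-max duality'' by interchanging two maxima of $\Xi$ (see the quotations in \cite[Sect.~6]{Zal}), and Proposition \ref{p-main}~(a) is a rigorous local form of that idea. What we add is that the same inequality also transfers local minimizers of $f$ and $D$, because for $m=n$ minimality itself forces $s(\cdot)$ and $x(\cdot)$ to be open.

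\section{Conclusions}

-- For $V$ of Legendre type, ``double-max duality'' follows from (\ref{r-key}) and continuity. For $m=n$, ``double-min duality'' follows from (\ref{r-key}) and openness. Both preserve strictness, and neither requires nondegeneracy.

-- Together with the expansions (\ref{r-f2}) and (\ref{r-D2}), this gives \cite[Prop.~9, Cor.~10]{Zal} without the spectral result on which they were based.

-- The clause on $m<n$ in \cite[Prop.~9~(iii)]{Zal} holds exactly when $D$ is not constant near $\os$.

\end{document}
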